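\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LX}{\mathbb{L}_X}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}

\title{American Puts with Last Exit Times:\\ The Probability of Exercising Too Late}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An American put with strike $K$ and finite maturity is cancelled at the last time the price is at or above a level $L$. The holder cannot recognise this time when it occurs, and so may exercise a contract that is already void. We ask how much of this risk an optimal holder accepts when $L\le K$ and the price starts at or above $L$. We consider non-degenerate one-dimensional diffusions whose ratio of drift to variance does not depend on time. If the drift is non-negative, then under every optimal rule the conditional probability that the option is alive at exercise is at least $1/2$, whatever the volatility, the discount rate $r\ge0$ and the maturity. If instead there is a positive log-concave scale function, the constant is $1/e$. In the Black--Scholes model without dividends the bound is $\min\{1,K/(2L)\}$, and if the Black--Scholes log-price has non-negative drift, the constant $1/2$ improves to $p_*\approx0.6379$. Each bound is sharp over its class of models. For $L>K$ no positive bound holds uniformly in the maturity. The proofs use explicit superharmonic majorants and require no regularity of the optimal stopping boundary.

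\medskip
\textbf{Classifications:} 60G40, 91G20, 60J60
\end{abstract}

\section{Introduction}
When a reward expires at a random time that is not a stopping time, one has to stop without knowing whether the reward is still there. Wu and Li \cite{WL} studied a finite-maturity American put of this kind, cancelled at a last exit time, and found that its exercise boundary can lie below the cancellation level. An exercise there is honoured only if the price later recovers. This raises the question of the present paper: \emph{how likely can it be that an optimally exercised option has already been cancelled?}

\medskip
\noindent\textbf{The problem.}
Let $W$ be a Brownian motion with augmented natural filtration $(\mathcal F_t)$. Fix a maturity $T<\infty$, a discount rate $r\ge0$ and real numbers $\ux<L\le K$. The price takes values in $\mathcal I=(\ux,\infty)$ and solves
\begin{equation}\label{sde}
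dX_t=\kappa(X_t)\,v^2(t,X_t)\,dt+v(t,X_t)\,dW_t .
\end{equation}
We assume that $\kappa:\mathcal I\to\mathbb R$ and $v:[0,T]\times\mathcal I\to(0,\infty)$ are locally Lipschitz and that solutions never leave $\mathcal I$. Subject to this regularity, \eqref{sde} covers all time-homogeneous diffusions and all driftless local volatility models. With $X_0\ge L$ and $\theta=\sup\{t\le T:X_t\ge L\}$, the holder solves
\begin{equation}\label{problem}
\sup_{0\le\tau\le T}\E\big[e^{-r\tau}(K-X_\tau)^+I\{\tau\le\theta\}\big]
\end{equation}
over $(\mathcal F_t)$-stopping times. For an optimal $\tau^*$ we study
\[
\pi=\Prob(\tau^*\le\theta\mid\mathcal F_{\tau^*}),
\]
the probability under the pricing measure, as seen at exercise, that the option is still alive.

\emph{Main example.} The Black--Scholes model with dividend yield $\delta\ge0$ is
\begin{equation}\label{bs}
dX_t=(r-\delta)X_t\,dt+\sigma X_t\,dW_t,\qquad \ux=0,\quad\sigma>0 .
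\end{equation}
The setting of \cite{WL} is $\delta=0$, $0<r<\sigma^2/2$ and $L<K$.

\medskip
\noindent\textbf{Reformulation.}
By the strong Markov property, $\Prob(\tau\le\theta\mid\mathcal F_\tau)=Z(\tau,X_\tau)$, and \eqref{problem} has gain function $G$, where
\begin{equation}\label{gain}
Z(t,x)=\Prob_{t,x}\Big(\max_{t\le u\le T}X_u\ge L\Big),\qquad G(t,x)=(K-x)^+Z(t,x).
\end{equation}
This is the gain function of \cite{WL}.\footnote{There the event is written $\{\tau<\theta\}$, with the convention $Z(T,x)=I\{x\ge L\}$ at maturity.} Since $\pi=Z(\tau^*,X_{\tau^*})$, we have to locate the continuation set among the level curves of $Z$.

\medskip
\noindent\textbf{Analytical contributions.}
Two natural approaches do not give the answer. The first is to locate the maximiser of $G(t,\cdot)$, which supplies the lower bound on the boundary in \cite{WL}. However, this point can lie where $Z<1/2$ (Remark \ref{rem:static}). The second is to compare with the perpetual contract, but a finite maturity can make $\pi$ smaller (Remark \ref{rem:limits}).

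Instead, we take the tangent plane to the product $(K-x)Z$ at a point that moves along a level curve of $Z$. The convexity of $Z$ in natural scale makes the resulting function a superharmonic majorant of $G$, provided that its kink at $L$ is concave. This last condition produces the constants $1/2$ and $1/e$.

\medskip
\noindent\textbf{Main results.}
The following bounds hold almost surely for every optimal stopping time, in the model \eqref{sde} with $L\le K$ and $X_0\ge L$.
\begin{enumerate}
\item A one-half law. If the drift is non-negative below $L$, then $\pi\ge1/2$. More precisely, the odds that an exercise at a price $x<L$ is void are at most $(L-x)/(K-x)$. Over this class of models the bound is sharp at every $x$ (Theorem \ref{thm:general}). As a consequence, the holder acts no later than the best $L^1$ predictor of $\theta$ (Corollary \ref{cor:pred}).
\item Negative drift. If the scale function $S$ vanishes at $\ux$ and $S^{1/\beta}$ is concave for some $\beta>1$, the sharp constant is $(1+1/\beta)^{-\beta}$. For log-concave $S$ it is $1/e$ (Theorem \ref{thm:general}).
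\item The Black--Scholes model. Without dividends, $\pi\ge\min\{1,K/(2L)\}$, and this number is the infimum of $\Prob(\tau^*\le\theta)$ over $r$ and $T$. With any dividend yield, $\pi>1/e$ (Theorem \ref{thm:bs}).
\item Non-negative logarithmic drift. If $r-\delta\ge\sigma^2/2$ in \eqref{bs}, the sharp constant is $p_*=2\Phi(-\xi_*)\approx0.6379$ (Theorem \ref{thm:bs}). Here $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\xi_*\approx0.4707$ is the positive root of
\begin{equation}\label{xistar}
(1+\xi^2)\Phi(\xi)+\xi\phi(\xi)=1 .
\end{equation}
\end{enumerate}

\medskip
\noindent\textbf{Related work.}
The closest work is \cite{WL}, which characterises the boundary by an integral equation under a further condition on the parameters; we do not need that condition. The perpetual contract is solved in \cite{GLW,LW}, and with downward jumps in \cite{PaS}. The threshold $K/2$ already occurs there (see \cite[Section 4.1]{PaS}), and our long-maturity examples approximate the perpetual problem. We know of no earlier study of $\pi$ at finite maturity.

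The constants $(1+1/\beta)^{-\beta}$ and $1/e$ are familiar from a static problem: they bound the probability of sale at a monopoly price when demand is $1/\beta$-concave or log-concave, see \cite{SS} and its references. Here no concavity of $Z(t,\cdot)$ is assumed. The convexity of $Z$ is proved by a standard non-crossing argument, in the manner of \cite{KM,Hobson}. In Section \ref{sec:pstar} we maximise the ratio of the gain to a martingale, an idea taken from \cite{BL,JM}.

\medskip
\noindent\textbf{Organisation.}
Section \ref{sec:Z} establishes the properties of $Z$, and Section \ref{sec:ver} states two verification lemmas. Section \ref{sec:sets} constructs the majorants. The main theorems, including sharpness, are in Section \ref{sec:rule}. Auxiliary proofs are in Appendix \ref{app}.

\section{The Optimal Stopping Problem}

\subsection{The Az\'ema Supermartingale}\label{sec:Z}
Let $S$ be a scale function, that is, $S'>0$ and $S''=-2\kappa S'$. Put $\ell=S(L)$ and $\uy=S(\ux+)$, and normalise $S$ so that $\uy=0$ whenever $\uy$ is finite. The process $Y=S(X)$ satisfies $dY_t=\eta(t,Y_t)\,dW_t$ with $\eta=S'v>0$. We use the same letter for a function of $x$ and for the corresponding function of $y=S(x)$, so the generator is $\LX=\frac12\eta^2\partial_{yy}$. For $y\le\ell$ we have
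\[
G(t,y)=g(y)Z(t,y),\qquad g(y)=K-S^{-1}(y)\ge0,\qquad g'<0 .
\]
Derivatives of $Z$ at the level $L$ are taken from the left.

We use the following classical facts. They follow by localisation from the existence of fundamental solutions, the strong maximum principle and the Schauder estimates \cite[Chapters 1--4]{Friedman}. The transition probabilities of $X$ have no atoms. The function $Z$ is continuous on $[0,T]\times\mathcal I$ except at $(T,L)$, and $0<Z<1$ on $[0,T)\times(\ux,L)$. On $[0,T)\times(\ux,L]$ it is a $C^{1,2}$ solution of
\begin{equation}\label{pde}
Z_t+\LX Z=0 .
\end{equation}

\begin{Proposition}\label{prop:Z}
On $[0,T)\times(\uy,\ell]$, the function $Z$ is convex in $y$, with $Z_t\le0$ and $Z_y>0$. If $\uy=0$, then also $Z\le y/\ell$ and $yZ_y\ge Z$.
\end{Proposition}

\begin{proof}
Let $y_n\downarrow\uy$, stop $Y$ when it leaves $(y_n,\ell)$, and let $Z^n(t,y)$ be the probability that the stopped process equals $\ell$ at time $T$. Then $Z^n\uparrow Z$. Run three independent stopped copies $Y^1,Y^2,Y^3$ from points $y^1<y^2<y^3$ at time $t$, and set
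\[
\Delta_u=\det\big(1,\;Y^i_u,\;Z^n(u,Y^i_u)\big)_{i=1,2,3}.
\]
Each term of this determinant is a product of independent bounded martingales, so $\Delta$ is a martingale. It vanishes when two copies meet. If no two copies meet, then $Y_T^1<Y_T^2<Y_T^3\le\ell$ and $\Delta_T=(Y^2_T-Y^1_T)I\{Y^3_T=\ell\}\ge0$. Optional sampling gives $\Delta_t\ge0$, which says that $Z^n(t,\cdot)$ is convex. Hence $Z(t,\cdot)$ is convex, and $Z_t\le0$ by \eqref{pde}.

For $y<y'\le\ell$, the strong Markov property and $Z_t\le0$ give
\[
Z(t,y)\le Z(t,y')\,\Prob_{t,y}(Y\text{ reaches }y'\text{ by time }T)<Z(t,y').
\]
With convexity this yields $Z_y>0$. If $\uy=0$, then $Y$ is a positive supermartingale, so $Z\le y/\ell$. In particular $Z(t,0+)=0$, and convexity gives $yZ_y\ge Z$.
\end{proof}

\begin{Assumption}\label{ass}
From now on, the following condition $(\mathrm H_\beta)$ holds for some $\beta\in[1,\infty]$.
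\begin{itemize}
\item For $\beta=1$: $\kappa\ge0$ on $(\ux,L]$. Equivalently, $S$ is concave there.
\item For $1<\beta<\infty$: $\uy=0$ and $S^{1/\beta}$ is concave on $(\ux,L]$.
\item For $\beta=\infty$: $\uy=0$ and $\log S$ is concave on $(\ux,L]$.
\end{itemize}
\end{Assumption}

\begin{Lemma}\label{lem:J}
On $[0,T)\times(\uy,\ell)$,
\[
J:=g'Z_y+g''Z\le0\qquad\text{and}\qquad H:=G_t+\LX G-rG<0 .
\]
\end{Lemma}

\begin{proof}
If $\beta=1$, then $g''=-2\kappa/(S')^2\le0$, so $J\le0$. If $\beta>1$, then $\log S$ is concave, so $yg'(y)=-S/S'$ is non-increasing. Thus $g''\le-g'/y$, and $J\le g'(Z_y-Z/y)\le0$ by Proposition \ref{prop:Z}. In both cases \eqref{pde} gives $H=\frac12\eta^2(J+g'Z_y)-rG<0$.
\end{proof}

\subsection{Superharmonic Majorants}\label{sec:ver}
On $[0,T]\times\mathcal I$ define the value function and the continuation and stopping sets by
\[
V(t,x)=\sup_{t\le\tau\le T}\E_{t,x}\big[e^{-r(\tau-t)}G(\tau,X_\tau)\big],\qquad
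\mathcal C=\{V>G\},\qquad\mathcal D=\{V=G\}.
\]
The process $e^{-rt}G(t,X_t)$ is bounded, and it is almost surely continuous on $[0,T]$ because $\Prob(X_T=L)=0$. Hence an optimal stopping time exists, and $e^{-rt}V(t,X_t)$ is the Snell envelope of this process, see \cite[Appendix D]{KS} and \cite[Chapter I]{PS}.

\begin{Definition}\label{def}
Let $t_0<T$. A continuous function $F$ on $[t_0,T)\times\mathcal I$ is a \emph{superharmonic majorant} if there is a $C^1$ curve $a:[t_0,T)\to(\ux,L)$ such that $F$ is $C^{1,2}$ on each of the three closed regions cut out by $x=a(t)$ and $x=L$, and
\begin{enumerate}
\item[(a)] $F\ge G$;
\item[(b)] $F_t+\LX F-rF\le0$ off the two curves;
\item[(c)] $F_x(t,x+)\le F_x(t,x-)$ on the two curves.
\end{enumerate}
\end{Definition}

These conditions can equally be checked in the variable $y$. The next two lemmas are proved in Appendix \ref{app:ver}.

\begin{Lemma}\label{lem:ver}
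Every superharmonic majorant satisfies $F\ge V$. In particular, each point at which $F=G$ belongs to $\mathcal D$.
\end{Lemma}

\begin{Lemma}\label{lem:avoid}
Let $O\subseteq\mathcal D$ be a relatively open subset of $[0,T]\times(\ux,L)$. If $X_0\ge L$ and $\tau^*$ is optimal in \eqref{problem}, then almost surely $(t,X_t)\notin O$ for all $t\le\tau^*$.
\end{Lemma}

\subsection{The Continuation and Stopping Sets}\label{sec:sets}

\subsubsection{In the General Case}
For $x<L$ put
\[
d(x)=\frac{L-x}{K-x},\qquad
\zeta_\beta(x)=\Big(1+\frac{d(x)}{\beta}\Big)^{-\beta},\qquad
\zeta_\infty(x)=e^{-d(x)},
\]
and put $\zeta_\beta(x)=1$ for $x\ge L$. Since $L\le K$, the function $d$ is non-increasing with values in $(0,1]$. Hence $\zeta_\beta$ is non-decreasing and $\zeta_\beta\ge(1+1/\beta)^{-\beta}$, where the right-hand side means $1/e$ for $\beta=\infty$.

The following construction is the key step.

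\begin{Proposition}\label{prop:key}
Let $t_0<T$, $y_0\in(\uy,\ell)$ and $z=Z(t_0,y_0)$. If
\begin{equation}\label{kink}
\frac{|g'(y)|(\ell-y)}{g(y)}\le\frac{1-z}{z}\qquad\text{for all }y\in[y_0,\ell),
\end{equation}
then $(t_0,y_0)\in\mathcal D$.
\end{Proposition}

\begin{proof}
For $t\in[t_0,T)$ we have $Z(t,y_0)\le z<1=Z(t,\ell)$. By Proposition \ref{prop:Z}, there is a unique $a(t)\in[y_0,\ell)$ with $Z(t,a(t))=z$. The implicit function theorem shows that $a$ is $C^1$, with $a'=-Z_t/Z_y\ge0$, and $a(t_0)=y_0$. For $a\le y\le\ell$ let
\[
P(t,y;a)=g(a)Z(t,y)+Z(t,a)\,g'(a)(y-a),
\]
and define
\[
F(t,y)=\begin{cases}
G(t,y), & y\le a(t),\\
P(t,y;a(t)), & a(t)\le y\le\ell,\\
P(t,\ell;a(t)), & y\ge\ell .
\end{cases}
\]
This function is continuous, has the required regularity and equals $G$ at $(t_0,y_0)$. By Lemma \ref{lem:ver}, it remains to check (a)--(c) of Definition \ref{def}.

(a) For $a\le y\le\ell$, Lemma \ref{lem:J} gives
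\[
\partial_aP(t,y;a)=g'(a)\big(Z(t,y)-Z(t,a)\big)+(y-a)J(t,a)\le0 .
\]
Therefore $P(t,y;a)\ge P(t,y;y)=G(t,y)$. For $y\ge\ell$ it follows that $F(t,y)\ge G(t,\ell)=K-L\ge G(t,y)$.

(b) Below $a(t)$ this is the inequality $H<0$. Between the curves, write $a=a(t)$, so that $F=g(a)Z+zg'(a)(y-a)$ with $z$ constant. By \eqref{pde},
\begin{equation}\label{drift}
F_t+\LX F=a'(t)\Big[g'(a)\big(Z(t,y)-z\big)+zg''(a)(y-a)\Big].
\end{equation}
Convexity gives $Z(t,y)-z\ge Z_y(t,a)(y-a)$. As $g'<0$, the bracket is at most $(y-a)J(t,a)\le0$. Above $\ell$ we have $\LX F=0$, while $F_t$ is the right-hand side of \eqref{drift} at $y=\ell$, which is again non-positive. Finally, $-rF\le0$ by (a).

(c) Both one-sided derivatives at $y=a$ equal $g(a)Z_y(t,a)+zg'(a)$. At $\ell$ we have $F_y(t,\ell+)=0$. By convexity and \eqref{kink},
\[
F_y(t,\ell-)=g(a)Z_y(t,\ell)+zg'(a)\ge g(a)\,\frac{1-z}{\ell-a}-z|g'(a)|\ge0 .\qedhere
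\]
\end{proof}

When there is no drift and $L=K$, the majorant below $L$ is simply $G+(x-a(t))^+(Z-z)^+$. The last display then reads $F_x(t,L-)\ge(1-z)-z$, which explains the constant $1/2$.

\begin{Proposition}\label{prop:zeta}
If $t_0<T$, $x_0<L$ and $Z(t_0,x_0)\le\zeta_\beta(x_0)$, then $(t_0,x_0)\in\mathcal D$.
\end{Proposition}

\begin{proof}
Let $z=Z(t_0,x_0)$ and $x\in[x_0,L)$. The left-hand side of \eqref{kink} at $y=S(x)$ is
\[
\rho(x)=\frac{S(L)-S(x)}{S'(x)(K-x)} .
\]
If $\beta=1$, the concavity of $S$ gives $\rho(x)\le d(x)\le d(x_0)\le1/z-1$.

If $\beta>1$, put $\Lambda(w)=\beta(w^{1/\beta}-1)$, or $\Lambda(w)=\log w$ for $\beta=\infty$. The hypothesis says that $d(x_0)\le\Lambda(1/z)$. Let $w=S(L)/S(x)$. Since $z\le S(x_0)/S(L)$, we have $1<w\le1/z$. The tangent line inequality for $S^{1/\beta}$, or for $\log S$, reads $\Lambda(w)\le(L-x)S'(x)/S(x)$. Moreover, $(w-1)/\Lambda(w)$ is non-decreasing, because $\Lambda$ is concave and $\Lambda(1)=0$. Hence
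\[
\rho(x)\le d(x)\,\frac{w-1}{\Lambda(w)}\le d(x_0)\,\frac{1/z-1}{\Lambda(1/z)}\le\frac1z-1 .
\]
In both cases Proposition \ref{prop:key} applies.
\end{proof}

\begin{rem}\label{rem:static}
Wu and Li show that $\mathcal D$ contains the region below the maximiser $x^*(t)$ of $G(t,\cdot)$, and that $\log Z$ is concave in $\log x$ \cite[Lemmas 2.25 and A.1]{WL}. From this one can extract the constant $1/e$ in their model: if $x^*<L$, then $Z=(K-x^*)Z_x$ at $x^*$, so
\[
-\log Z(t,x^*)\le\frac{x^*}{K-x^*}\log\frac{L}{x^*}\le1 .
\]
This argument cannot reach $1/2$. With no drift and $L=K$, convexity gives $Z=(K-x^*)Z_x\le1-Z$ at $x^*$, and the inequality is strict in the Black--Scholes model. Thus $Z(t,x^*(t))<1/2$ there.
\end{rem}

\subsubsection{In the Case of the Black--Scholes Model}
In the model \eqref{bs} we write
\begin{equation}\label{beta}
\gamma=1-\frac{2(r-\delta)}{\sigma^2},\qquad\beta=\max\{1,\gamma\},\qquad K_\beta=\frac{\beta K}{1+\beta}.
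\end{equation}
For $\gamma>0$ we may take $S(x)=x^\gamma$, and for $\gamma\le1$ the drift is non-negative. Hence $(\mathrm H_\beta)$ always holds.

\begin{Proposition}\label{prop:floor}
In the model \eqref{bs}, every point $(t,x)$ with $x<\min\{L,K_\beta\}$ belongs to $\mathcal D$.
\end{Proposition}

\begin{proof}
Suppose first that $\gamma\ge1$. For such $x$ we have $\beta(K-x)\ge x$, so $\zeta_\beta(x)\ge(x/L)^\beta\ge Z(t,x)$, and Proposition \ref{prop:zeta} applies.

Now suppose that $\gamma<1$, so $K_\beta=K/2$. Proposition \ref{prop:Z} gives $xZ_x\ge\gamma^+Z$ on $(0,L]$. Put $c=\min\{L,K/2\}$, $k=c/(K-c)\le1$ and $\lambda=(k-\gamma^+)^+$, and let
\[
\psi(x)=\begin{cases}
K-x,&x\le c,\\
c(K-c)/x,&c\le x\le L,\\
\psi(L)(L/x)^\lambda,&x\ge L .
\end{cases}
\]
The function $\psi$ is $C^1$ on $(0,L)$, and at $L$ the ratio $x\psi'/\psi$ jumps from $-k$ to $-\lambda\ge-k$. So $\psi$ is convex and positive, and therefore $\psi\ge(K-x)^+$.

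We claim that $F=\psi Z$ is a superharmonic majorant. Condition (a) has just been shown. Below $c$, condition (b) is $H<0$. On $(c,L)$,
\[
F_t+\LX F-rF=\psi\big[(\sigma^2-2r+\delta)Z-\sigma^2xZ_x\big]\le\big[\sigma^2(1-\gamma)-2r+\delta\big]F=-\delta F .
\]
On $(L,\infty)$ we use $\lambda\le1-\gamma$, that is, $\sigma^2\lambda/2\le r-\delta$, to obtain
\[
F_t+\LX F-rF=\Big[\frac{\sigma^2}{2}\lambda(\lambda+1)-\lambda(r-\delta)-r\Big]F\le-\delta F .
\]
For (c), the ratio $xF_x/F$ is at least $\gamma^+-k\ge-\lambda$ at $L-$ and equals $-\lambda$ at $L+$. Since $F=G$ below $c$, Lemma \ref{lem:ver} completes the proof.
\end{proof}

\subsubsection{In the Case of $r-\delta\ge\sigma^2/2$}\label{sec:pstar}
We stay in the model \eqref{bs} and suppose that $\nu=(r-\delta)/\sigma-\sigma/2\ge0$. Put
\[
u=\frac1\sigma\log\frac Lx,\qquad m=\nu\sqrt{T-t},\qquad\xi=\frac{u}{\sqrt{T-t}} .
\]
The process $U=\sigma^{-1}\log(L/X)$ satisfies $dU_t=-\nu\,dt-dW_t$, so $\LX=\frac12\partial_{uu}-\nu\partial_u$. For $u\ge0$ we have $Z=\Psi(m,\xi)$, where
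\[
\Psi(m,\xi)=\Prob\Big(\max_{s\le1}(W_s+ms)\ge\xi\Big)=\Phi(m-\xi)+e^{2m\xi}\Phi(-m-\xi).
\]
With $N(x)=x\Phi(x)+\phi(x)$, define
\[
h(t,u)=\E[U_T^+\mid U_t=u]=\sqrt{T-t}\,N(\xi-m),\qquad
Q(m,\xi)=\frac{\xi\,\Psi(m,\xi)}{N(\xi-m)} .
\]
Then $h_t+\LX h=0$, and $uZ=Qh$ for $u\ge0$ and $t<T$. Note that $Q$ is increasing in $m$.

\begin{Lemma}\label{lem:gauss}
For each $m\ge0$, the function $Q(m,\cdot)$ has a unique maximiser $\hat\xi(m)\in(0,\infty)$, which is smooth in $m$. Moreover, $\hat\xi(0)=\xi_*$ and $\Psi(m,\hat\xi(m))\ge p_*$.
\end{Lemma}

\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

\begin{Proposition}\label{prop:pstar}
In the model \eqref{bs} with $r-\delta\ge\sigma^2/2$, every point with $Z\le p_*$ belongs to $\mathcal D$.
\end{Proposition}

\begin{proof}
Let $R(m)=Q(m,\hat\xi(m))$, which is smooth and increasing, and set
\[
F^0=\begin{cases}uZ,&\xi\ge\hat\xi(m),\\ R(m)\,h,&\xi\le\hat\xi(m).\end{cases}
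\]
Since $\hat\xi(m)$ maximises $uZ/h$, we have $F^0\ge u^+Z$, and $F^0_u$ is continuous across the curve $\xi=\hat\xi(m)$. In the first region $F^0_t+\LX F^0=Z_u-\nu Z\le0$. In the second, $F^0_t+\LX F^0=h\,\frac{d}{dt}R(\nu\sqrt{T-t})\le0$.

Suppose that $t_0<T$ and $Z(t_0,u_0)\le p_*$. By Lemma \ref{lem:gauss}, the point $(t_0,u_0)$ lies in the first region. Let $A+Bu$ be the tangent at $u_0$ to the increasing concave function $K-Le^{-\sigma u}$. Then $B>0$ and $A\ge K-L\ge0$, so $(K-x)^+\le A+Bu^+$ for all $x$. The function $Z$ satisfies \eqref{pde} off $L$ and has a concave kink at $L$. Hence $AZ+BF^0$ is a superharmonic majorant, and it equals $G$ at $(t_0,u_0)$.
\end{proof}

\subsection{The Optimal Stopping Rule}\label{sec:rule}
We first describe the examples that make the bounds sharp at long maturities.

\begin{Lemma}\label{lem:long}
In the model \eqref{bs}, fix $\sigma,\delta,K,L$ and $X_0\ge L$. Put $\beta=1+2\delta/\sigma^2$ and suppose that $K_\beta<L$. For any rates $r_n\ge0$ tending to $0$, there are maturities $T_n$ such that any corresponding optimal stopping times $\tau_n$ satisfy
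\[
\big(X_{\tau_n},Z(\tau_n,X_{\tau_n})\big)\longrightarrow\big(K_\beta,(K_\beta/L)^\beta\big)\qquad\text{in probability.}
\]
\end{Lemma}

\begin{proof}
We may assume that $\gamma_n=\beta-2r_n/\sigma^2>0$. In the $n$-th model, Proposition \ref{prop:Z} gives
\[
G(t,x)\le\Gamma_n(x):=(K-x)^+\min\{1,x/L\}^{\gamma_n},
\]
and $G(t,x)\to\Gamma_n(x)$ as $T\to\infty$. The functions $\Gamma_n$ converge uniformly to $\Gamma(x)=(K-x)^+\min\{1,x/L\}^\beta$. This continuous function vanishes at $0$ and beyond $K$, and has the unique maximiser $c=K_\beta$.

The hitting time $\tau_c$ of $c$ has mean $2\log(X_0/c)/(\sigma^2\gamma_n)$, which is bounded in $n$. As $T\to\infty$, the reward of $\tau_c\wedge T$ tends to $\Gamma_n(c)\E e^{-r_n\tau_c}\ge\Gamma_n(c)(1-r_n\E\tau_c)$. We can therefore choose $T_n$ so that
\[
\E\,G(\tau_n,X_{\tau_n})\ge V(0,X_0)\ge\Gamma(c)-o(1).
\]
On the other hand, $G(\tau_n,X_{\tau_n})\le\Gamma(X_{\tau_n})+o(1)\le\Gamma(c)+o(1)$, with a deterministic error. Thus both $G(\tau_n,X_{\tau_n})$ and $\Gamma(X_{\tau_n})$ converge to $\Gamma(c)$ in $L^1$. It follows that $X_{\tau_n}\to c$, and then that $Z(\tau_n,X_{\tau_n})\to\Gamma(c)/(K-c)$, in probability.
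\end{proof}

\begin{Theorem}\label{thm:general}
Let $X$ solve \eqref{sde} with $X_0\ge L$ and $L\le K$, and let $(\mathrm H_\beta)$ hold for some $\beta\in[1,\infty]$.

(i) We have $Z\ge\zeta_\beta$ on $\mathcal C$, and every optimal stopping time satisfies
\[
\Prob(\tau^*\le\theta\mid\mathcal F_{\tau^*})\ge\zeta_\beta(X_{\tau^*})\ge\Big(1+\frac1\beta\Big)^{-\beta}\qquad\text{almost surely.}
\]
In particular, if the drift is non-negative below $L$, then $\pi\ge1/2$ and
\[
\frac{1-\pi}{\pi}\le\frac{L-X_{\tau^*}}{K-X_{\tau^*}}\qquad\text{on }\{X_{\tau^*}<L\}.
\]

(ii) The function $\zeta_\beta$ is sharp at every point. Given $\beta$ and $c<L\le K$, there is a sequence of models satisfying $(\mathrm H_\beta)$, with suitable $\ux$ and $T$, along which $(X_{\tau^*},\pi)\to(c,\zeta_\beta(c))$ in probability.
\end{Theorem}

\begin{proof}
(i) By Proposition \ref{prop:zeta}, the relatively open subset $\{Z<\zeta_\beta\}$ of $[0,T]\times(\ux,L)$ lies in $\mathcal D$. For $x\ge L$ we have $Z=\zeta_\beta=1$. Now apply Lemma \ref{lem:avoid}.

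(ii) For $\beta<\infty$ take $\ux=c-\beta(K-c)$, and let $X-\ux$ follow \eqref{bs} with $r=0$ and $\delta=\sigma^2(\beta-1)/2$. Then $S(x)=(x-\ux)^\beta$, so $(\mathrm H_\beta)$ holds. Apply Lemma \ref{lem:long} with $r_n=0$, strike $K-\ux$ and level $L-\ux$. The limits are as claimed, because
\[
\frac{\beta(K-\ux)}{1+\beta}=c-\ux,\qquad\Big(\frac{c-\ux}{L-\ux}\Big)^\beta=\zeta_\beta(c).
\]
These models also satisfy $(\mathrm H_\infty)$, and $\zeta_\beta(c)\to\zeta_\infty(c)$ as $\beta\to\infty$. A diagonal sequence settles the case $\beta=\infty$.
\end{proof}

\begin{Theorem}\label{thm:bs}
Consider the model \eqref{bs} with $r,\delta\ge0$, $0<L\le K$ and $X_0\ge L$. Let $\beta$ be given by \eqref{beta}, and let $\tau^*$ be any optimal stopping time.

(i) Almost surely,
\begin{equation}\label{bsbound}
\pi\ge\min\Big\{1,\frac{\beta K}{(1+\beta)L}\Big\}^{\beta}>\frac1e .
\end{equation}
For fixed $\sigma,\delta,K,L,X_0$, the difference between $\Prob(\tau^*\le\theta)$ and the middle term tends to $0$ along suitable rates $r_n\downarrow0$ and maturities $T_n$. In particular, without dividends,
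\[
\inf_{0<r<\sigma^2/2,\ T>0}\Prob(\tau^*\le\theta)=\min\Big\{1,\frac K{2L}\Big\}.
\]

(ii) If $r-\delta\ge\sigma^2/2$, then also $\pi\ge p_*$ almost surely. For any such $r,\delta,\sigma$, for $X_0=L=K$ and for any $p>p_*$, we have $\Prob(\pi<p)>0$ whenever $T$ is sufficiently small.
\end{Theorem}

\begin{proof}
(i) Proposition \ref{prop:floor} and Lemma \ref{lem:avoid} give $X_{\tau^*}\ge\min\{L,K_\beta\}$. If $K_\beta\ge L$, then $\pi=1$. Otherwise Theorem \ref{thm:general} gives
\[
\pi\ge\zeta_\beta(K_\beta)=(K_\beta/L)^\beta\ge(1+1/\beta)^{-\beta}>1/e .
\]
The middle term of \eqref{bsbound} is continuous in $r$. If it equals $1$ at $r=0$, the convergence follows from \eqref{bsbound} itself. Otherwise it follows from Lemma \ref{lem:long}, since $\Prob(\tau^*\le\theta)=\E\pi$.

(ii) The bound follows from Proposition \ref{prop:pstar} and Lemma \ref{lem:avoid}. For its sharpness, let $X_0=L=K$ and $p_*<p<1$. Define $\xi_p\in(0,\xi_*)$ by $2\Phi(-\xi_p)=p$, and put $m_0=\nu\sqrt T$. For every stopping time $\tau\le T$ we have $\E h(\tau,U_\tau)=h(0,0)$. Also, $U_\tau^+Z$ equals $Qh$ on $\{\tau<T,\,U_\tau>0\}$ and vanishes elsewhere.

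Suppose that $\pi\ge p$ almost surely. Since $\max_{s\le1}(W_s+ms)\le\max_{s\le1}W_s+m$, the inequality $\Psi(m,\xi)\ge p$ forces $\xi\le\xi_p+m$. Using $(K-X)^+\le K\sigma U^+$, we obtain
\[
\frac{V(0,K)}{K\sigma h(0,0)}\le\max_{0\le\xi\le\xi_p+m_0}Q(m_0,\xi).
\]
As $T\to0$, the right-hand side tends to $\max_{0\le\xi\le\xi_p}Q(0,\xi)<Q(0,\xi_*)$.

Now consider $\tau=\inf\{t:U_t\ge\xi_*\sqrt{T-t}\}\wedge T$. On $\{\tau<T\}$ we have $U_\tau Z\ge Q(0,\xi_*)h$, and on $\{\tau=T\}$ we have $h=U_T^+=0$. As $U_\tau\le\xi_*\sqrt T$, we also have $e^{-r\tau}(K-X_\tau)^+\ge(1-o(1))K\sigma U_\tau^+$, with a deterministic error as $T\to0$. Hence
\[
\frac{V(0,K)}{K\sigma h(0,0)}\ge(1-o(1))\,Q(0,\xi_*).
\]
The two estimates are incompatible for small $T$.
\end{proof}

The level $1/2$ is also the natural one in the optimal prediction of last exit times \cite{DPS}. This lets us order the two problems.

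\begin{Cor}\label{cor:pred}
In the setting of Theorem \ref{thm:general} with $\beta=1$, let $\hat\tau$ minimise $\E|\theta-\tau|$ over stopping times $\tau\le T$. Then $\tau^*\le\hat\tau$ almost surely.
\end{Cor}

\begin{proof}
As in \cite[Lemma 2.1]{DPS}, the identity $|\theta-\tau|=\theta+\int_0^\tau(1-2I\{t\le\theta\})\,dt$ gives
\[
\E|\theta-\tau|=\E\theta+\E\int_0^\tau\big(1-2Z(t,X_t)\big)\,dt .
\]
By Proposition \ref{prop:zeta} and Lemma \ref{lem:avoid}, the integrand is non-positive on $[0,\tau^*]$. It vanishes only on a null set of times, because $Z(t,\cdot)$ equals $1/2$ at no more than one point and $X_t$ has no atoms for $t>0$. So $\hat\tau\vee\tau^*$ is strictly better than $\hat\tau$ unless $\tau^*\le\hat\tau$ almost surely.
\end{proof}

\begin{rem}\label{rem:limits}
(i) The restriction $L\le K$ cannot be dropped. Consider \eqref{bs} with $X_0\ge L>K$. The value is positive, so $X_{\tau^*}<K$ with positive probability. On this event $\pi\le Z(0,K)$, which tends to $0$ as $T\to0$.

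(ii) For fixed $r,\delta,\sigma$, the perpetual contract need not be the worst case. If $r-\delta\ge\sigma^2/2$ it is never cancelled, whereas by Theorem \ref{thm:bs}~(ii) the holder of a short contract with $L=K$ may accept a risk close to $1-p_*\approx36\%$.

(iii) The bound \eqref{bsbound} is sharp in the limit $r\downarrow0$. We have not determined the best constant for a fixed ratio $r/\sigma^2\in(0,1/2)$. Models with jumps or with several factors are not covered.
\end{rem}

\appendix
\section{Auxiliary Results}\label{app}

\subsection{Proofs for Section \ref{sec:ver}}\label{app:ver}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ver}}]
Let $t_0\le t<T'<T$. For a continuous function that is $C^{1,2}$ up to two disjoint continuous curves of bounded variation, the change-of-variable formula of \cite{Peskir} gives, on $[t,T']$,
\begin{align*}
d\big(e^{-rs}F(s,X_s)\big)={}&e^{-rs}(F_t+\LX F-rF)(s,X_s)\,I\{X_s\ne a(s),\,X_s\neq L\}\,ds+dM_s\\
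&+\frac12e^{-rs}\sum_{c\in\{a,L\}}\big(F_x(s,c(s)+)-F_x(s,c(s)-)\big)\,dl^c_s .
\end{align*}
Here $M$ is a local martingale and $l^c$ is the local time of $X$ on the curve $c$. By (a)--(c), the process $e^{-rs}F(s,X_s)$ is a non-negative local supermartingale, and hence a supermartingale. So for every stopping time $\tau$ with values in $[t,T]$,
\[
F(t,x)\ge\E_{t,x}\big[e^{-r(\tau\wedge T'-t)}G(\tau\wedge T',X_{\tau\wedge T'})\big].
\]
Let $T'\uparrow T$, using that the gain process is bounded and continuous, and take the supremum over $\tau$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:avoid}}]
Suppose that a path satisfies $(t,X_t)\in O$ for some $t\le\tau^*$. Then $t>0$, since $X_0\ge L$. By continuity, the path belongs to an event
\[
A=\{q<\tau^*,\ (q,X_q)\in\mathcal R\}\in\mathcal F_q,
\]
where $q$ is rational and $\mathcal R$ is an open rectangle with rational vertices whose closure lies in $O\cap\{t<T\}$. It suffices to show that each of these countably many events is null.

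On $A$, let $\tau'>q$ be the minimum of $\tau^*$ and the first exit time from $\mathcal R$ after $q$. We use in turn the supermartingale property of the Snell envelope, the equality $V=G$ on the closure of $\mathcal R$, and It\^o's formula:
\begin{align*}
\E\big[e^{-r\tau^*}G(\tau^*,X_{\tau^*});A\big]
&\le\E\big[e^{-r\tau'}V(\tau',X_{\tau'});A\big]=\E\big[e^{-r\tau'}G(\tau',X_{\tau'});A\big]\\
&=\E\Big[e^{-rq}G(q,X_q)+\int_q^{\tau'}e^{-rs}H(s,X_s)\,ds;\,A\Big].
\end{align*}
By Lemma \ref{lem:J}, $H<0$ on $\mathcal R$. If $\Prob(A)>0$, the stopping time equal to $q$ on $A$ and to $\tau^*$ elsewhere would therefore be strictly better than $\tau^*$.
\end{proof}

\subsection{Proof for Section \ref{sec:pstar}}\label{app:gauss}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gauss}}]
(1) \emph{Log-concavity.} The Mills ratio
\[
\mathcal M(x)=\frac{\Phi(-x)}{\phi(x)}=\int_0^\infty e^{-xs-s^2/2}\,ds
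\]
is convex and satisfies $\mathcal M(x)<1/x$ for $x>0$. Differentiation gives the density
\begin{equation}\label{dens}
f(m,\xi):=-\Psi_\xi(m,\xi)=2\phi(\xi-m)\big[1-m\mathcal M(\xi+m)\big],\qquad\xi\ge0 .
\end{equation}
The bracket is positive and concave in $\xi$. Hence $f(m,\cdot)$ is log-concave, and its hazard rate $f/\Psi$ is non-decreasing. Likewise, $N$ is log-concave as the integral of the log-concave function $\Phi$, so $\Phi/N$ is non-increasing.

(2) \emph{The maximiser.} We have $\xi\,\partial_\xi\log Q=1-j_1-j_2$, where
\[
j_1(m,\xi)=\frac{\xi f(m,\xi)}{\Psi(m,\xi)},\qquad j_2(m,\xi)=\frac{\xi\,\Phi(\xi-m)}{N(\xi-m)} .
\]
Both functions vanish at $\xi=0$ and are positive for $\xi>0$. By (1), $\partial_\xi j_1>0$ and $j_1\to\infty$ as $\xi\to\infty$. Moreover,
\[
\xi\,\partial_\xi j_2=j_2(1-j_2)+\xi^2\,\frac{\phi(\xi-m)}{N(\xi-m)}>0\qquad\text{whenever }0<j_2\le1 .
\]
Thus $j_1+j_2$ has a strictly positive derivative wherever it equals $1$, and so it equals $1$ at exactly one point $\hat\xi(m)$. This point is the unique maximiser of $Q(m,\cdot)$, and it is smooth in $m$ by the implicit function theorem. For $m=0$ we have $j_1=\xi\phi(\xi)/\Phi(-\xi)$ and $1-j_2=\phi(\xi)/N(\xi)$. The equation becomes $\xi N(\xi)=\Phi(-\xi)$, which is \eqref{xistar}. So $\hat\xi(0)=\xi_*$.

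(3) \emph{Comparison with $m=0$.} Define $\bar\xi$ by $\Psi(m,\bar\xi)=p_*$. Adding the drift $m$ raises the maximum of $W$ over $[0,1]$ by an amount between $0$ and $m$. Hence $\xi_*\le\bar\xi\le\xi_*+m$. Since $\Phi/N$ is non-increasing, it follows that
\[
j_2(m,\bar\xi)\ge j_2(0,\xi_*).
\]

For $j_1$ we use the usual sign-change argument for the star order, as in \cite{BP}. Let $\lambda=\xi_*/\bar\xi\le1$ and
\[
\chi(\xi)=\log f(m,\xi)-\log\big(\lambda f(0,\lambda\xi)\big).
\]
By \eqref{dens} and $\lambda\le1$, the function $\chi$ is concave. The probability densities $f(m,\xi)$ and $\lambda f(0,\lambda\xi)$ both give mass $1-p_*$ to $(0,\bar\xi)$ and mass $p_*$ to $(\bar\xi,\infty)$. So $\chi$ has a zero in each of these intervals, and concavity gives $\chi(\bar\xi)\ge0$. This says that $\bar\xi f(m,\bar\xi)\ge\xi_*f(0,\xi_*)$, that is,
\[
j_1(m,\bar\xi)\ge j_1(0,\xi_*).
\]
Adding the two inequalities gives $(j_1+j_2)(m,\bar\xi)\ge1$. By (2), $\hat\xi(m)\le\bar\xi$, and therefore $\Psi(m,\hat\xi(m))\ge p_*$.
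\end{proof}

\begin{thebibliography}{99}
\bibitem{BP} Barlow, R.E. and Proschan, F., 1975. \emph{Statistical Theory of Reliability and Life Testing}. New York: Holt, Rinehart and Winston.
\bibitem{BL} Beibel, M. and Lerche, H.R., 1997. A new look at optimal stopping problems related to mathematical finance. \emph{Statistica Sinica}, 7, pp.~93--108.
\bibitem{DPS} du Toit, J., Peskir, G. and Shiryaev, A.N., 2008. Predicting the last zero of Brownian motion with drift. \emph{Stochastics}, 80, pp.~229--245.
\bibitem{Friedman} Friedman, A., 1964. \emph{Partial Differential Equations of Parabolic Type}. Englewood Cliffs: Prentice-Hall.
\bibitem{GLW} Gapeev, P.V., Li, L. and Wu, Z., 2021. Perpetual American cancellable standard options in models with last passage times. \emph{Algorithms}, 14(1), 3.
\bibitem{Hobson} Hobson, D.G., 1998. Volatility misspecification, option pricing and superreplication via coupling. \emph{Annals of Applied Probability}, 8, pp.~193--205.
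\bibitem{JM} Jourdain, B. and Martini, C., 2001. American prices embedded in European prices. \emph{Annales de l'Institut Henri Poincar\'e, Analyse Non Lin\'eaire}, 18, pp.~1--17.
\bibitem{KS} Karatzas, I. and Shreve, S.E., 1998. \emph{Methods of Mathematical Finance}. New York: Springer.
\bibitem{KM} Karlin, S. and McGregor, J., 1959. Coincidence probabilities. \emph{Pacific Journal of Mathematics}, 9, pp.~1141--1164.
\bibitem{LW} Li, L. and Wu, Z., 2024. Defaultable perpetual American put option in a last passage time model. \emph{Statistics \& Probability Letters}, 209, 110018.
\bibitem{PaS} Palmowski, Z. and St\c{e}pniak, P., 2022. Last passage American cancellable option in L\'evy models. arXiv:2212.01119.
\bibitem{Peskir} Peskir, G., 2005. A change-of-variable formula with local time on curves. \emph{Journal of Theoretical Probability}, 18, pp.~499--535.
\bibitem{PS} Peskir, G. and Shiryaev, A., 2006. \emph{Optimal Stopping and Free-Boundary Problems}. Basel: Birkh\"auser.
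\bibitem{SS} Schweizer, N. and Szech, N., 2019. Performance bounds for optimal sales mechanisms beyond the monotone hazard rate condition. \emph{Journal of Mathematical Economics}, 82, pp.~202--213.
\bibitem{WL} Wu, Z. and Li, L., 2022. American options with last exit times: a free-boundary approach. arXiv:2211.13918, version of October 2026.
\end{thebibliography}

\end{document}
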